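# Incremental Subgradient Algorithms with Upper Levels: Last-Iterate Rates without a Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract** Yang and Wang proved that the best value found by the incremental subgradient algorithm with their dynamic step sizes tends to the optimal value $f^*$, provided that a minimizer exists and a bound on the subgradients is known. We place the level in the step size rule above the current value instead of below it. Under the same subgradient bound, and when the solution set is nonempty and bounded, the new rule gives $f(x^k)-f^*=O(1/\sqrt k)$ for the iterates themselves, at every $k$. It uses neither $f^*$ nor the number of cycles to be run, and it never averages or restarts. This order is optimal among dimension-free bounds. In the worst case over all dimensions, every prescribed step size sequence misses it infinitely often by a factor of order at least $\sqrt{\ln k}$, and the one-parameter rule of Yang and Wang with constant relaxation factor $\gamma$ misses it by a factor of order at least $k^{\gamma/4}$. We also give a safeguarded version, which occasionally returns to an earlier iterate and needs no subgradient bound. Its values converge for arbitrary real-valued convex components, at the rate $O(1/\sqrt k)$ whenever a minimizer exists.

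**Keywords** Separable convex optimization; Incremental subgradient algorithm; Dynamic step size; Last iterate; Anytime convergence rate

## 1 Introduction

Let $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$ be convex, and let $X\subseteq\mathbb R^n$ be nonempty, closed and convex. This paper is concerned with the problem

$$\min_{x\in X}f(x):=\sum_{i=1}^m f_i(x).\tag{1.1}$$

The incremental subgradient algorithm, analysed by Nedić and Bertsekas [2], passes from $x^k$ to $x^{k+1}$ by one *cycle* through the components:

$$\varphi_{0,k}=x^k,\qquad \varphi_{i,k}=P_X(\varphi_{i-1,k}-\alpha_kg_{i,k})\quad(i=1,\dots,m),\qquad x^{k+1}=\varphi_{m,k}.\tag{1.2}$$

Here $g_{i,k}\in\partial f_i(\varphi_{i-1,k})$, and $\alpha_k>0$ is the step size. For $m=1$ this is the projected subgradient algorithm.

Dynamic step sizes are proportional to $f(x^k)-f^k_{lev}$, where the level $f^k_{lev}$ lies below the current value. Polyak [3] took the optimal value $f^*$ as the level. Goffin and Kiwiel [4] analysed a level adjustment for unknown $f^*$, which was carried over to (1.2) in [2]. Yang and Wang [1] gave two further adjustments, the simpler of which keeps the level about $\delta_0/\sqrt l$ below the best value after $l$ unsuccessful cycles. Their Theorems 3.1 and 3.2 state that $\min_{j\le k}f(x^j)\to f^*$ if a minimizer exists and the subgradients obey known bounds. These theorems give no rate and do not cover the sequence $\{f(x^k)\}$ itself.

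Rates for the last iterate are delicate even when $m=1$. No first-order method has a dimension-free rate better than $1/\sqrt k$ [5, Theorem 3.2.1]. Step sizes of order $1/\sqrt k$ give $O(\ln k/\sqrt k)$, as shown by Shamir and Zhang [6] and, for incremental algorithms, by Lin et al. [7]. Harvey et al. [8] proved that the logarithm does occur. It was removed by Jain et al. [9] and by Zamani and Glineur [10], using schedules that depend on a horizon fixed in advance; see Liu and Zhou [11, 12] for incremental versions. Jain et al. conjectured that no horizon-free schedule can do the same, and Kornowski and Shamir [13] confirmed this.

Knowing $f^*$ does not immediately help. The last iterate of Polyak's rule has worst-case rate $k^{-1/4}$, and the modification in [14] that restores $1/\sqrt k$ again uses the horizon. Horizon-free optimal bounds are known for other iterations, such as the double averaging method of Nesterov and Shikhman [15]. The restart schemes in [16, 17] dispense with $f^*$, but they run several sequences and bound the best point found.

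We keep the iteration (1.2) and change only the step size:

$$\alpha_k=\frac{f^k_{lev}-f(x^k)}{4C^2},\qquad f^k_{lev}=\min_{0\le j\le k}\{f(x^j)+\delta_j\}.\tag{1.3}$$

Here $C$ is the subgradient bound of [1, 2], and $\{\delta_k\}$ is positive and nonincreasing. The step shrinks as the value rises, so the level is never crossed. The difficulty is to show that the algorithm does not stall just under the level. We prove that $\alpha_k$ is on average at least one half of its largest possible value $\delta_k/(4C^2)$ (Lemma 3.2). Our results are as follows.

- Under the subgradient bound, the choice $\delta_k=\delta_0/\sqrt{k+1}$ gives $f(x^k)\to f^*$. If a minimizer exists, the rate is $O(\ln k/\sqrt k)$. It is $O(1/\sqrt k)$ if, in addition, the solution set is bounded or the problem is polyhedral (Theorem 3.1).
- Under the subgradient bound and growth of known order $p>1$, a suitable $\{\delta_k\}$ gives the rate $O(k^{-p/(2p-2)})$ (Theorem 3.2).
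- Under the subgradient bound, if $f^*$ is known and attained, a choice without tuning gives the rate $o(1/\sqrt k)$ and convergence of $\{x^k\}$ (Theorem 3.3).
- A safeguarded version needs no subgradient bound. It always gives $f(x^k)\to f^*$. If a minimizer exists, the rate is $O(1/\sqrt k)$, and there are $O(\ln k)$ returns to earlier iterates (Theorem 3.4).

To our knowledge, (1.3) is the first step size rule for which the unmodified subgradient iteration has the optimal rate at every iterate, even for $m=1$ and known $f^*$.

Reference values above the current value are familiar from nonmonotone line searches [19]. They also appear in radial subgradient methods [20], which rescale the iterates. The descent test in our safeguarded version comes from [2, 4], and its estimate of $C$ is ordinary backtracking. Other complexity results without Lipschitz continuity can be found in [18].

Section 2 fixes the notation. Section 3 states the algorithms and proves the convergence results. Section 4 shows that neither the one-parameter rule of [1] nor any prescribed sequence has the rate in Theorem 3.1. Section 5 concludes.

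## 2 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B(x,r)$ for a closed ball. For a nonempty closed convex set $Y$, the distance to $Y$ is $\mathrm d_Y$ and the projection onto $Y$ is $P_Y$. Put

$$f^*:=\inf_Xf\in[-\infty,\infty),\qquad X^*:=\{x\in X:f(x)=f^*\},\qquad f^k_{rec}:=\min_{j\le k}f(x^j).$$

When $X^*\ne\emptyset$, we put $D:=\mathrm d_{X^*}(x^0)$. We use two standard propositions.

**Proposition 2.1.** *The map $P_X$ is nonexpansive. Each $f_i$ is continuous, and for every nonempty bounded set $S\subseteq X$,*

$$L(S):=\sum_{i=1}^m\sup\{\|g\|:g\in\partial f_i(x),\ x\in S\}<\infty.$$

**Proposition 2.2.** *Let $X^*\neq\emptyset$. Suppose that $X^*$ is bounded, or that $X$ and $f$ are polyhedral. Then $\mathrm d_{X^*}$ is bounded on $\{x\in X:f(x)\le\lambda\}$ for every $\lambda\in\mathbb R$.*

The finiteness of $L(S)$ is [21, Theorem 24.7]. The two cases of Proposition 2.2 follow from [21, Corollary 8.7.1] and from Hoffman's error bound [22], respectively.

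## 3 Incremental subgradient algorithms with upper levels and their convergence

For comparison, we first recall the algorithm recommended in [1].

**Algorithm 3.1.** ([1, Algorithm 3.3])

**Step 0** Choose $x^0\in X$ and $\delta_0,C>0$. Put $k=l=0$ and $f_{rec}^{-1}=+\infty$.

**Step 1** Stop if $x^k$ is optimal.

**Step 2** If $f(x^k)\le f_{rec}^{k-1}-\delta_l/2$, put $f_{lev}^k=f_{rec}^k-\delta_l$. Otherwise put $f^k_{lev}=f_{rec}^{k-1}-\delta_l$, increase $l$ by one, and put $\delta_l=\delta_0/\sqrt l$.

**Step 3** Perform (1.2) with $\alpha_k=\gamma_k(f(x^k)-f^k_{lev})/C^2$, where $0<\underline\gamma\le\gamma_k\le\overline\gamma<2$. Increase $k$ by one and return to Step 1.

Our first algorithm has the same cost per cycle. Its tolerances $\delta_k$ may depend on the past.

**Algorithm 3.2.** (upper level algorithm)

**Step 0** Choose $x^0\in X$ and $C>0$. Put $k=0$ and $f_{lev}^{-1}=+\infty$.

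**Step 1** Choose $\delta_k>0$, with $\delta_k\le\delta_{k-1}$ if $k\ge1$. Put $f^k_{lev}=\min\{f^{k-1}_{lev},\,f(x^k)+\delta_k\}$.

**Step 2** Perform (1.2) with $\alpha_k=(f^k_{lev}-f(x^k))/(4C^2)$. Increase $k$ by one and return to Step 1.

The second algorithm replaces $C$ by an estimate, which it tests by means of the computable quantity

$$E_k:=2\alpha_k\Big(f(x^k)-\sum_{i=1}^mf_i(\varphi_{i-1,k})\Big)+\alpha_k^2\sum_{i=1}^m\|g_{i,k}\|^2.$$

We call a cycle *$C$-regular* if

$$E_k\le\alpha_k^2C^2\qquad\text{and}\qquad|f(x^{k+1})-f(x^k)|\le\alpha_kC^2.\tag{3.1}$$

**Algorithm 3.3.** (safeguarded upper level algorithm)

**Step 0** Choose $x^0\in X$ and $\delta_0,M_0>0$. Put $k=l=0$, $M=M_0$ and $v=x^0$.

**Step 1** Put $\delta=2^{-l}\delta_0$, $x^k=v$, $w=v$ and $f_{lev}=f(v)+\delta$.

**Step 2** Perform (1.2) with $\alpha_k=(f_{lev}-f(x^k))/(4M^2)$. If the cycle is not $M$-regular, discard it, double $M$, and return to Step 1.

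**Step 3** Increase $k$ by one and replace $f_{lev}$ by $\min\{f_{lev},f(x^k)+\delta\}$. If $f(x^k)\le f(w)-\delta$, put $v=w$ and then $w=x^k$.

**Step 4** If $k=4^{l+1}-1$, increase $l$ by one and return to Step 1. Otherwise return to Step 2.

The following assumption is the one made in [1, 2]. We need it only for Algorithm 3.2.

**Assumption 3.1.** *There are $C_1,\dots,C_m\ge0$ with $\sum_iC_i\le C$ such that $\|g\|\le C_i$ for all $g\in\partial f_i(x^k)\cup\partial f_i(\varphi_{i-1,k})$, all $i$ and all $k$.*

The first lemma is essentially [2, Lemma 2.1].

**Lemma 3.1.** *Consider a cycle with $x^k\in X$ and $\alpha_k>0$.*

(i) *If the cycle is $C$-regular, then*

$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2-2\alpha_k\big(f(x^k)-f(y)\big)+\alpha_k^2C^2\qquad\forall y\in X.\tag{3.2}$$

(ii) *Suppose that $\sum_iC_i\le C$ and that, for each $i$, all subgradients of $f_i$ at $x^k$, $\varphi_{i-1,k}$ and $x^{k+1}$ have norm at most $C_i$. Then the cycle is $C$-regular.*

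*Proof.* Nonexpansiveness and the subgradient inequality give

$$\|\varphi_{i,k}-y\|^2\le\|\varphi_{i-1,k}-y\|^2-2\alpha_k\big(f_i(\varphi_{i-1,k})-f_i(y)\big)+\alpha_k^2\|g_{i,k}\|^2.$$

Summing over $i$ gives (3.2) with $E_k$ as the last term, which proves (i).

In (ii) we have $\|\varphi_{i,k}-x^k\|\le\alpha_k\sum_{j\le i}C_j$. Hence $f_i(x^k)-f_i(\varphi_{i-1,k})\le\alpha_kC_i\sum_{j<i}C_j$, and so $E_k\le\alpha_k^2(\sum_iC_i)^2$. The bounds at $x^k$ and $x^{k+1}$ give $|f(x^{k+1})-f(x^k)|\le C\|x^{k+1}-x^k\|\le\alpha_kC^2$. □

The proof works for any order of the components. All results of this section therefore remain true if the order changes from cycle to cycle.

For Algorithm 3.2, write

$$s_k:=f^k_{lev}-f(x^k),\qquad t_k:=s_k/\delta_k.$$

The next lemma underlies the analysis of both new algorithms.

**Lemma 3.2.** *Let $x^0,\dots,x^N$ be generated by Algorithm 3.2. Suppose that each of these $N$ cycles is $C$-regular if its step size is positive, as is the case under Assumption 3.1. Then $0<s_k\le\delta_k$ for $0\le k\le N$, and*

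$$\sum_{k=0}^{N-1}c_kt_k\ge\frac12\sum_{k=0}^{N-1}c_k\qquad\text{whenever }c_0\ge c_1\ge\dots\ge c_{N-1}\ge0.\tag{3.3}$$

*Proof.* We have $s_0=\delta_0$ and $\alpha_kC^2=s_k/4$. If $s_k>0$, then (3.1) gives

$$s_{k+1}=\min\{\delta_{k+1},\ s_k+f(x^k)-f(x^{k+1})\}\ge\min\{\delta_{k+1},\tfrac34s_k\}>0.$$

This proves the first assertion.

For $0<\sigma\le\delta_k$, let

$$Y_k(\sigma):=\{y\in X:f(y)\le f^k_{lev}-\sigma\}.$$

This closed convex set is nonempty. Indeed, $f^k_{lev}=f(x^j)+\delta_j$ for some $j\le k$, and $x^j\in Y_k(\sigma)$ because $\delta_j\ge\delta_k$. Define

$$V_k:=C^2\int_0^{\delta_k}\mathrm d^2_{Y_k(\sigma)}(x^k)\,\frac{d\sigma}{\sigma^3},\qquad W_k:=C^2\int_0^{\delta_k}\mathrm d^2_{Y_k(\sigma)}(x^{k+1})\,\frac{d\sigma}{\sigma^3}.$$

Both distances are finite and nondecreasing in $\sigma$. The first vanishes for $\sigma\le s_k$. By (3.1), the second vanishes for $\sigma\le\frac34s_k$. Thus both integrals are finite, and $V_0=0$.

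We claim that $V_{k+1}\le W_k$. If $f^{k+1}_{lev}<f^k_{lev}$, then $s_{k+1}=\delta_{k+1}$, so $V_{k+1}=0$. Otherwise $Y_{k+1}(\sigma)=Y_k(\sigma)$ for $\sigma\le\delta_{k+1}$, and the claim follows from $\delta_{k+1}\le\delta_k$.

Next we compare $W_k$ with $V_k$. Write $s=s_k$, and apply (3.2) with $y=P_{Y_k(\sigma)}(x^k)$. If $\sigma\le s$, then $y=x^k$. If $\sigma>s$, then $f(x^k)-f(y)\ge\sigma-s$. In both cases,

$$C^2\big(\mathrm d^2_{Y_k(\sigma)}(x^{k+1})-\mathrm d^2_{Y_k(\sigma)}(x^k)\big)\le\frac{s^2}{16}-\frac s2\max\{\sigma-s,0\}.$$

The left side is zero for $\sigma\le\frac34s$. Therefore

$$W_k-V_k\le\frac{s^2}{16}\int_{3s/4}^\infty\frac{d\sigma}{\sigma^3}-\frac s2\int_s^{\delta_k}\frac{\sigma-s}{\sigma^3}\,d\sigma=\frac1{18}-\frac{(1-t_k)^2}4.$$

Since $(1-t)^2\ge\frac34-t$ and $\frac3{16}-\frac1{18}\ge\frac18$, we obtain

$$V_{k+1}-V_k\le\tfrac14\big(t_k-\tfrac12\big).$$

It follows that $\sum_{k<j}(t_k-\frac12)\ge4V_j\ge0$ for every $j\le N$. Summation by parts gives (3.3). □

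### 3.1 Convergence results for Algorithm 3.2

Under Assumption 3.1, Lemma 3.2 shows that $f(x^k)<f^k_{lev}\le f^0_{lev}$. Hence all iterates belong to

$$X_0:=\{x\in X:f(x)\le f(x^0)+\delta_0\}.$$

When $X^*\ne\emptyset$, put

$$u_k:=f^k_{lev}-f^*,\qquad d_k:=\mathrm d_{X^*}(x^k),\qquad R:=\sup_{x\in X_0}\mathrm d_{X^*}(x).$$

The sequence $\{u_k\}$ is nonincreasing, and $f(x^k)-f^*=u_k-s_k<u_k$. For $y\in X^*$, inequality (3.2) reads

$$C^2\big(\|x^k-y\|^2-\|x^{k+1}-y\|^2\big)\ge s_k\big(\tfrac12u_k-\tfrac9{16}s_k\big).\tag{3.4}$$

Taking $y=P_{X^*}(x^k)$ gives

$$C^2(d_k^2-d_{k+1}^2)\ge s_k\big(\tfrac12u_k-\tfrac9{16}s_k\big).\tag{3.5}$$

We can now prove the main theorem.

**Theorem 3.1.** *Let $\{x^k\}$ be generated by Algorithm 3.2 under Assumption 3.1.*

(i) *If $\delta_k\to0$ and $\sum_k\delta_k=\infty$, then $f(x^k)\to f^*$, whether or not $X^*$ is empty.*

(ii) *If $X^*\ne\emptyset$ and $\delta_k=\delta_0/\sqrt{k+1}$, then for every $k\ge0$,*

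$$f(x^k)-f^*\le\frac1{\sqrt{k+1}}\Big(\frac{4C^2R_k^2}{\delta_0}+\frac92\delta_0\Big),\qquad R_k^2:=\min\Big\{R^2,\ D^2+\frac{\delta_0^2\,(1+\ln(k+1))}{16C^2}\Big\}.\tag{3.6}$$

*In particular, $f(x^k)-f^*=O(1/\sqrt k)$ if, in addition, $X^*$ is bounded or $X$ and $f$ are polyhedral.*

*Proof.* (i) Since $f^*\le f(x^k)<f^k_{lev}$, it suffices to show that $f^k_{lev}\to f^*$. If not, there are $y\in X$ and $\eta>0$ with $f^k_{lev}\ge f(y)+2\eta$ for all $k$. Once $\delta_k\le\eta$, we have $f(x^k)-f(y)\ge\eta$ and $\alpha_kC^2\le\eta$. Then (3.2) gives

$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2-\eta\alpha_k,$$

so $\sum_ks_k<\infty$. But (3.3) with $c_k=\delta_k$ gives $\sum_ks_k\ge\frac12\sum_k\delta_k=\infty$, a contradiction.

(ii) By (3.2), $d_{j+1}^2\le d_j^2+\delta_j^2/(16C^2)$. Since also $x^j\in X_0$, we have $d_j\le R_k$ for all $j\le k$. Dividing (3.5) by $\delta_j$ and using $s_j\le\delta_j$ gives

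$$\tfrac12t_ju_j\le\frac{C^2(d_j^2-d_{j+1}^2)}{\delta_j}+\frac9{16}\delta_j.$$

Sum this over $0\le j\le k$. On the left, use $u_j\ge u_k$ and (3.3) with $c_j=1$. On the right, sum by parts, noting that $1/\delta_j$ is nondecreasing. The result is

$$\frac{k+1}4\,u_k\le\frac{C^2R_k^2}{\delta_k}+\frac9{16}\sum_{j=0}^k\delta_j.$$

Since $\sum_{j\le k}\delta_j\le2\delta_0\sqrt{k+1}$, this proves (3.6). The last assertion follows from Proposition 2.2. □

For example, if $X$ has diameter at most $\rho$ and $\delta_0=C\rho$, then

$$f(x^k)-f^*\le\frac{8.5\,C\rho}{\sqrt{k+1}}\qquad\text{for all }k\ge0.$$

In dimension $n>k$, this matches the lower bound [5, Theorem 3.2.1] up to an absolute factor. The polyhedral case covers the dual assignment problem treated in [1, 2], whenever it has a solution.

Faster rates hold under the growth condition

$$f(x)-f^*\ge\mu\,\mathrm d_{X^*}(x)^p\qquad\forall x\in X_0,\tag{3.7}$$

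where $\mu>0$ and $p\ge1$. For $p>1$, put $b:=p/(2p-2)$.

**Theorem 3.2.** *Let $X^*\neq\emptyset$, and let Assumption 3.1 and (3.7) hold with $p>1$. There is a constant $c_p$, depending only on $p$, such that Algorithm 3.2 with $\delta_k=\delta_0(k+1)^{-b}$ and $\delta_0\ge c_p(C^p/\mu)^{1/(p-1)}$ satisfies*

$$f(x^k)-f^*\le3\cdot16^b\,\delta_0\,(k+1)^{-b}\qquad\text{for all }k\ge0.$$

*Proof.* Put $A=3\cdot4^b$ and $c_p=(2\cdot4^bA^{2/p})^b\ge1$. We show by induction that

$$u_{N-1}\le A\delta_0N^{-b}\qquad\text{for }N=1,4,4^2,\dots.\tag{3.8}$$

From $\mu d_0^p\le f(x^0)-f^*\le Cd_0$ we get $f(x^0)-f^*\le(C^p/\mu)^{1/(p-1)}\le\delta_0$. Thus $u_0\le2\delta_0$, and (3.8) holds for $N=1$.

Suppose that (3.8) holds for $N$ and fails for $4N$. For $N\le j<4N$ we then have

$$u_j>3\delta_0N^{-b},\qquad \delta_0(4N)^{-b}\le\delta_j\le\delta_0N^{-b}.$$

By (3.5),

$$C^2(d_j^2-d_{j+1}^2)\ge\tfrac12\,4^{-b}\delta_0^2N^{-2b}\,t_j.$$

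Since $t_j\le1$, inequality (3.3) gives $\sum_{j=N}^{4N-1}t_j\ge2N-N=N$. Hence

$$C^2d_N^2\ge\tfrac12\,4^{-b}\delta_0^2N^{1-2b}.$$

On the other hand, (3.7), (3.8) and the identity $2b/p=2b-1$ give

$$d_N^2<(A\delta_0/\mu)^{2/p}N^{1-2b}.$$

These two bounds imply $\delta_0<c_p(C^p/\mu)^{1/(p-1)}$, a contradiction. So (3.8) holds. For general $k$, choose a power $N$ of $4$ with $N\le k+1<4N$, and use $u_k\le u_{N-1}$. □

For $p=2$ the rate is $O(1/k)$. By comparison, the usual step sizes of order $1/k$ have worst-case last-iterate error of order $\ln k/k$ on strongly convex functions [8].

When $f^*$ is known, the tolerances need no tuning. Take $\delta_k=f^k_{rec}-f^*$, and stop if this number is zero, since a solution has then been found. We have $f^k_{lev}=f^*+2\delta_k$, and the step size becomes

$$\alpha_k=\frac{2f^k_{rec}-f^*-f(x^k)}{4C^2}.\tag{3.9}$$

**Theorem 3.3.** *Let $X^*\ne\emptyset$, and let $\{x^k\}$ be an infinite sequence generated by (1.2) and (3.9) under Assumption 3.1. Then $\{x^k\}$ converges to a point of $X^*$, $f(x^k)-f^*=o(1/\sqrt k)$, and*

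$$f(x^k)-f^*\le\frac{5CD}{\sqrt{k+1}}\qquad\text{for all }k\ge0.$$

*If (3.7) also holds, then $f(x^k)-f^*$ tends to zero R-linearly for $p=1$, and is $O(k^{-b})$ for $p>1$.*

*Proof.* Here $u_k=2\delta_k$, so the right side of (3.4) is at least $\frac7{16}t_k\delta_k^2$. Summing, and using (3.3) with $c_k=\delta_k^2$, gives

$$\sum_{k=0}^\infty\delta_k^2\le\frac{32}7C^2D^2.\tag{3.10}$$

Since $\{\delta_k\}$ is nonincreasing, $(k+1)\delta_k^2$ is at most the right side of (3.10) and tends to zero. Both rate statements follow from $f(x^k)-f^*<2\delta_k$.

By (3.4), $\|x^k-y\|$ is nonincreasing for every $y\in X^*$. The sequence therefore has a cluster point. This point lies in $X^*$ by continuity, so it is the limit of the whole sequence.

Now assume (3.7). Let $k_0=0$, and let $k_{i+1}$ be the first index with $\delta_{k_{i+1}}\le\delta_{k_i}/2$. Then $f(x^{k_i})=f^{k_i}_{rec}$, so the iterates from $k_i$ onward are those of the same algorithm started at $x^{k_i}$. Applying (3.10) to them gives

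$$k_{i+1}-k_i\le\frac{19C^2d_{k_i}^2}{\delta_{k_i}^2}\le19C^2\mu^{-2/p}\delta_{k_i}^{2/p-2}.$$

For $p=1$, the tolerance is thus halved within every $19C^2/\mu^2$ cycles. For $p>1$, summing a geometric series gives $k_{i+1}=O(\delta_{k_i}^{-1/b})$. Hence $\delta_k\le\delta_{k_i}=O(k^{-b})$ for $k_i\le k<k_{i+1}$. □

### 3.2 Convergence results for Algorithm 3.3

We call the part of Algorithm 3.3 between two consecutive visits to Step 1 a *run*. The runs with the same value of $l$ form *stage $l$*, which ends after $3\cdot4^l$ accepted cycles. Within a run, the accepted cycles are those of Algorithm 3.2 with $C=M$ and constant tolerance $\delta$. They are $M$-regular by construction, so (3.2) and Lemma 3.2 apply to them. In particular, $0<\alpha_k\le\delta/(4M^2)$ for every cycle attempted.

**Lemma 3.3.** *Let $S\subseteq X$ be a bounded set containing $X\cap\mathbb B(x^k,\delta_0/(4M_0))$. If $M\ge L(S)$, then the cycle attempted from $x^k$ is accepted. Consequently every stage ends.*

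*Proof.* If $\varphi_{0,k},\dots,\varphi_{i-1,k}\in S$, then $\|\varphi_{i,k}-x^k\|\le\alpha_kL(S)\le\delta_0/(4M_0)$. By induction all subiterates lie in $S$, and Lemma 3.1(ii) applies.

In a succession of discarded cycles, all but the first start from the same point, while $M$ doubles each time. Such a succession is therefore finite. □

**Lemma 3.4.** *Consider a run with parameters $\delta$ and $M$, starting point $z^0$, and accepted points $z^1,\dots,z^N$, where $N\ge0$. Let $v$ be the starting point of the next run.*

(i) *We have $f(v)\le f(z^0)$, and $f(v)-3\delta\le f(z^j)\le f(z^0)+\delta$ for all $j$.*

(ii) *For every $x^*\in X^*$, we have $\|v-x^*\|\le\|z^0-x^*\|$.*

(iii) *If $y\in X$ and $\eta:=f(v)-f(y)-3\delta\ge\delta$, then $\|z^j-y\|$ is nonincreasing in $j$, and*

$$N\le\frac{8M^2\|z^0-y\|^2}{\delta\eta}.$$

*Proof.* Let $w^0=z^0,w^1,\dots,w^r$ be the successive values of $w$ during the run. Then $f(w^{i+1})\le f(w^i)-\delta$ and $v=w^{\max\{r-1,0\}}$. By the test in Step 3,

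$$f(z^j)>f(w^i)-\delta\quad\text{if } i<r \text{ and } z^j\text{ precedes }w^{i+1},\text{ or if }i=r.\tag{3.11}$$

(i) Clearly $f(v)\le f(z^0)$. Lemma 3.2 gives $f(z^j)\le f(z^0)+\delta$. By (3.11), $f(z^j)>f(w^r)-\delta$ for all $j$, which settles the case $r=0$. If $r\ge1$, the point just before $w^r$ has value greater than $f(v)-\delta$. An accepted cycle changes the value by at most $\delta/4$, so $f(w^r)>f(v)-\frac54\delta$. This gives the lower bound on $f(z^j)$.

(ii) If $r\le1$, then $v=z^0$. If $r\ge2$, every $z^j$ preceding $v=w^{r-1}$ satisfies

$$f(z^j)>f(w^{r-2})-\delta\ge f(w^r)+\delta\ge f^*+\delta.$$

Since $\alpha_kM^2\le\delta/4$, inequality (3.2) shows that the cycles from these points do not increase the distance to $x^*$.

(iii) By (i), $f(z^j)-f(y)\ge\eta\ge\delta$. By (3.2), each accepted cycle therefore decreases the squared distance to $y$ by at least $\eta$ times its step size. By (3.3), the step sizes sum to at least $N\delta/(8M^2)$. □

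In the next theorem, the assertions about $x^k$ hold both before and after it is overwritten in Step 1.

**Theorem 3.4.** *Let $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$ be arbitrary convex functions, and let $\{x^k\}$ be generated by Algorithm 3.3.*

(i) *We have $f(x^k)\to f^*$.*

(ii) *Suppose that $X^*\neq\emptyset$. Put*

$$x^*=P_{X^*}(x^0),\qquad S=X\cap\mathbb B(x^*,D+\delta_0/M_0),\qquad \overline M=\max\{M_0,2L(S)\}.$$

*Then at most $\log_2(\overline M/M_0)$ cycles are ever discarded, and*

$$f(x^k)-f^*\le\frac1{\sqrt{k+1}}\Big(\frac{15\overline M^2D^2}{\delta_0}+18\delta_0\Big)\qquad\text{for all }k\ge4.$$

*Proof.* (i) By Lemma 3.4(i), the values at the starting points of the runs decrease to a limit $f_\infty$, and $\limsup_kf(x^k)\le f_\infty$. Suppose that $f_\infty>f^*$, and choose $y\in X$ with $f(y)<f_\infty$.

For all large $l$, Lemma 3.4(iii) applies to every run of stage $l$, with $\eta\ge(f_\infty-f(y))/2$. Each run starts at a point of the preceding run, so the iterates are bounded. By Lemma 3.3, $M$ is eventually constant, and each late stage consists of a single run. Lemma 3.4(iii) now gives $3\cdot4^l=O(2^l)$, which is impossible.

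(ii) By Lemma 3.4(ii), every run starts in $\mathbb B(x^*,D)$. By (3.2), every iterate of stage $l$ then satisfies

$$\|x^k-x^*\|^2\le D^2+3\cdot4^l\,\frac{4^{-l}\delta_0^2}{16M_0^2}\le\Big(D+\frac{\delta_0}{2M_0}\Big)^2.$$

Thus Lemma 3.3 applies with the set $S$ at every iterate. It follows that $M\le\overline M$ throughout, which bounds the number of discarded cycles.

Let $\Delta_l$ be the value of $f-f^*$ at the first point of stage $l$, and let $\delta=2^{-l}\delta_0$. Every run of stage $l$ ends with $f(v)-f^*\ge\Delta_{l+1}$. The value of $M$ doubles between consecutive runs of a stage, so the values of $M^2$ over these runs sum to at most $\frac43\overline M^2$. If $\Delta_{l+1}\ge4\delta$, summing Lemma 3.4(iii) over the runs, with $y=x^*$, gives

$$3\cdot4^l\le\frac{32\,\overline M^2D^2}{3\,\delta\,(\Delta_{l+1}-3\delta)}.$$

Whether or not $\Delta_{l+1}\ge4\delta$, we conclude that

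$$\Delta_{l+1}\le2^{-l}\Big(4\delta_0+\frac{32\,\overline M^2D^2}{9\,\delta_0}\Big).$$

An iterate $x^k$ with $k\ge4$ belongs to a stage $l\ge1$ with $k+1\le4^{l+1}$. By Lemma 3.4(i),

$$f(x^k)-f^*\le\Delta_l+2^{-l}\delta_0\le2^{-l}\Big(9\delta_0+\frac{64\,\overline M^2D^2}{9\,\delta_0}\Big).$$

Since $2^{-l}\le2/\sqrt{k+1}$, the stated bound follows. □

Theorem 3.4 thus strengthens the conclusion of [1, Theorems 3.1 and 3.2], for a different step size rule, while dropping their subgradient assumption.

## 4 Worst-case examples

We now show that Theorem 3.1(ii) fails for Algorithm 3.1 and for every prescribed step size sequence. In this section $m=1$, $C=1$, and $X$ is the unit ball of a Euclidean space. Adding zero components gives examples for any $m$. An *instance* consists of a dimension, a convex $1$-Lipschitz function, a starting point and a choice of subgradients.

The following construction adapts those of Harvey et al. [8] and Zamani and Glineur [10].

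**Lemma 4.1.** *Let $q\ge1$ and $b_j:=1/(4(q-j+2))$ for $0\le j\le q$. There are linearly independent vectors $g_0,\dots,g_q\in\mathbb R^{q+1}$, of norm at most one, with the following property. Put $h(z)=\max_j\langle g_j,z\rangle$. For arbitrary $\beta_j\ge0$, let $z^0=0$ and $z^{j+1}=z^j-\beta_jg_j$. Then, for $0\le j<q$,*

$$g_j\in\partial h(z^j),\qquad h(z^{j+1})=h(z^j)+b_j\beta_j,\qquad\|z^{j+1}\|^2\le\|z^j\|^2+\beta_j\big(\beta_j-2h(z^j)\big).$$

*Proof.* Let $e_0,\dots,e_q$ be the standard basis, and put

$$a_j=\frac1{2(q-j+1)},\qquad A_j=\sum_{i<j}a_i^2,\qquad c_j=\frac{A_j+b_j}{a_j},\qquad g_j=\sum_{i<j}a_ie_i-c_je_j.$$

With $r=q-j$, we have $A_j\le\frac1{4(r+1)}$ and hence $0<c_j\le1-\frac1{2(r+2)}$. So the vectors are linearly independent, and $\|g_j\|^2\le A_j+c_j\le1$. For $j<i$ we have $\langle g_j,g_i\rangle=A_j-a_jc_j=-b_j$.

Let $H_j=\sum_{\nu<j}b_\nu\beta_\nu$. For $i\ge j$ we get $\langle g_i,z^j\rangle=H_j$. For $i<j$, since $b_\nu$ increases with $\nu$,

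$$\langle g_i,z^j\rangle=H_i-\beta_i\|g_i\|^2+b_i\sum_{i<\nu<j}\beta_\nu\le H_j.$$

Thus $h(z^j)=\langle g_j,z^j\rangle=H_j$, and the three assertions follow. □

This ascent can be postponed until any cycle $K$. For small $\eta>0$, consider

$$f(z,\tau)=\max\{h(z),\eta\tau\},\qquad x^0=(0,\tau_0).\tag{4.1}$$

Let $\alpha_0,\dots,\alpha_{K-1}$ be the steps that the rule takes on the linear function $\eta\tau$ without constraints. For the rules considered here, these steps do not depend on $\tau_0$ and remain bounded as $\eta\to0$. Take $\tau_0=\eta\sum_{k<K}\alpha_k$, which is at most one for small $\eta$.

Use the subgradient $(0,\eta)$ for the first $K$ cycles, so that $x^K=0$, and then use $(g_0,0),(g_1,0),\dots$. As long as the projection is inactive, $x^{K+j}=(z^j,0)$ with $\beta_j=\alpha_{K+j}$. By linear independence, $f^*<0$. Hence none of these iterates is optimal, and $f(x^{K+j})-f^*\ge h(z^j)$.

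**Proposition 4.1.** *Fix $\delta_0>0$ and $\gamma\in(0,2)$. There is $c>0$ such that, for every sufficiently large $N$, Algorithm 3.1 with $\gamma_k\equiv\gamma$ satisfies*

$$f(x^N)-f^*\ge c\,N^{-1/2+\gamma/4}$$

*on some instance.*

*Proof.* Put

$$\theta=\min\Big\{\frac13,\frac{2-\gamma}{4\gamma\delta_0^2}\Big\},\qquad q=\lfloor\theta N\rfloor,\qquad K=N-q,\qquad\varepsilon=\frac{\delta_0}{2\sqrt N}.$$

Use (4.1) with $2\eta^2\delta_0<\varepsilon$. Each of the first $K$ cycles lowers the value by less than $\varepsilon$, and the later cycles raise it. So the descent test in Step 2 fails for all $1\le k<N$. For large $N$, the tolerance used in cycles $K,\dots,N-1$ therefore lies in $[2\varepsilon,4\varepsilon]$. The best value is less than $\varepsilon$ at $k=K-1$ and equals zero afterwards. Writing $H_j=h(z^j)$, we obtain

$$\gamma(H_j+\varepsilon)\le\beta_j\le\gamma(H_j+4\varepsilon).$$

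The upper bound gives

$$\beta_j(\beta_j-2H_j)\le\beta_j\Big(8\varepsilon-\frac{2-\gamma}\gamma\beta_j\Big)\le\frac{16\gamma\varepsilon^2}{2-\gamma}\le\frac1{\theta N}.$$

By Lemma 4.1 and induction, $\|z^j\|\le1$ for $j\le q$, so the projection is indeed inactive.

The lower bound gives $H_{j+1}+\varepsilon\ge(1+\gamma b_j)(H_j+\varepsilon)$. Hence

$$H_q+\varepsilon\ge\varepsilon\prod_{r=3}^{q+2}\Big(1+\frac\gamma{4r}\Big)\ge\varepsilon\prod_{r=3}^{q+2}\Big(1+\frac1r\Big)^{\gamma/4}=\varepsilon\Big(\frac{q+3}3\Big)^{\gamma/4}.$$

Since $f(x^N)-f^*\ge H_q$, the assertion follows. □

That prescribed sequences must lose a power of $\ln k$ is the result of [13]. For completeness, we derive a quantitative version from Lemma 4.1.

**Proposition 4.2.** *Fix a sequence $\{\alpha_k\}$ of positive step sizes, and let $\mathcal E_k$ be the supremum of $f(x^k)-f^*$ over all instances. Then*

$$\limsup_{k\to\infty}\ \mathcal E_k\sqrt{k/\ln k}\ge\tfrac18.$$

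*Proof.* Suppose that $\kappa>0$ and $\mathcal E_k\le\kappa\sqrt{\ln k/k}$ for all large $k$. We must show that $\kappa\ge\frac18$.

First use (4.1) with $q=1$ and $K=k$. After projection, the $z$-component of $x^{k+1}$ is $-\min\{\alpha_k,1/\|g_0\|\}g_0$. Thus $\mathcal E_{k+1}\ge\min\{\alpha_k,1\}/12$, and so $\alpha_k=O(\sqrt{\ln k/k})$.

Next let $S_N=\sum_{k<N}\alpha_k$. Take $f(\tau)=\eta\tau$ on $[-1,1]$, with $x^0=0$ and $\eta=\min\{1,1/(2S_N)\}$. This gives $\mathcal E_N\ge\min\{\frac12,\frac1{4S_N}\}$, so $S_N\ge\frac1{4\kappa}\sqrt{N/\ln N}$ for large $N$. With $N_0=\lceil N^{3/4}\rceil$, the bound on $\alpha_k$ shows that $S_{N_0}=o(S_N)$.

Finally, let $q=\lfloor\sqrt N\rfloor$ and $N_0\le T\le N+q$. For large $N$ we have $\sum_{k=T-q}^{T-1}\alpha_k^2\le1$. The projection is then inactive in (4.1) with $K=T-q$, and

$$\mathcal E_T\ge\sum_{r=1}^q\frac{\alpha_{T-r}}{4(r+2)}.$$

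Summing over $T$ gives

$$(2\kappa+o(1))\sqrt{N\ln N}\ge(S_N-S_{N_0})\sum_{r=1}^q\frac1{4(r+2)}\ge\frac{1-o(1)}{32\kappa}\sqrt{N\ln N}.$$

Therefore $\kappa^2\ge\frac1{64}$. □

## 5 Conclusions

With the level placed above the current value, the incremental subgradient algorithm attains the optimal order $1/\sqrt k$ at every iterate, without knowing $f^*$ or a horizon. For Algorithm 3.2 this holds under the usual subgradient bound when $X^*\neq\emptyset$ and $R<\infty$. For Algorithm 3.3 it holds whenever a minimizer exists. In the dimension-free sense, neither a prescribed sequence nor Algorithm 3.1 with a constant relaxation factor attains this order.

Three limitations remain when $f^*$ is unknown. The constants in Theorems 3.1 and 3.4 have the optimal dependence on the problem data only if the parameters are suitably tuned. Our bound for Algorithm 3.2 retains a logarithm when $R=\infty$. Finally, we have proved convergence of the values, but not of the points $x^k$.

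## References

[1] Yang, D., Wang, X.: Incremental subgradient algorithms with dynamic step sizes for separable convex optimizations. Preprint

[2] Nedić, A., Bertsekas, D.P.: Incremental subgradient methods for nondifferentiable optimization. SIAM J. Optim. **12**(1), 109–138 (2001)

[3] Polyak, B.T.: Minimization of unsmooth functionals. USSR Comput. Math. Math. Phys. **9**(3), 14–29 (1969)

[4] Goffin, J.L., Kiwiel, K.C.: Convergence of a simple subgradient level method. Math. Program. **85**(1), 207–211 (1999)

[5] Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer, Boston (2004)

[6] Shamir, O., Zhang, T.: Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. In: ICML (2013)

[7] Lin, J., Rosasco, L., Villa, S., Zhou, D.-X.: Modified Fejér sequences and applications. arXiv:1510.04641

[8] Harvey, N.J.A., Liaw, C., Plan, Y., Randhawa, S.: Tight analyses for non-smooth stochastic gradient descent. In: COLT (2019)

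[9] Jain, P., Nagaraj, D., Netrapalli, P.: Making the last iterate of SGD information theoretically optimal. In: COLT (2019)

[10] Zamani, M., Glineur, F.: Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134

[11] Liu, Z., Zhou, Z.: On the last-iterate convergence of shuffling gradient methods. In: ICML (2024)

[12] Liu, Z., Zhou, Z.: Improved last-iterate convergence of shuffling gradient methods for nonsmooth convex optimization. In: ICML (2025). arXiv:2505.23056

[13] Kornowski, G., Shamir, O.: Gradient descent's last iterate is often (slightly) suboptimal. Preprint (2026)

[14] Zamani, M., Glineur, F.: Exact convergence rate of the subgradient method by using Polyak step size. Preprint (2024)

[15] Nesterov, Y., Shikhman, V.: Quasi-monotone subgradient methods for nonsmooth convex minimization. J. Optim. Theory Appl. **165**(3), 917–940 (2015)

[16] Renegar, J., Grimmer, B.: A simple nearly-optimal restart scheme for speeding-up first order methods. arXiv:1803.00151

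[17] Wu, Y., Grimmer, B.: A parameter-free restart scheme without logarithmic overheads in sublinear regimes. arXiv:2605.30502

[18] Li, X., Zhao, L., Zhu, D., So, A.M.-C.: Revisiting subgradient method: complexity and convergence beyond Lipschitz continuity. Preprint (2023)

[19] Grippo, L., Lampariello, F., Lucidi, S.: A nonmonotone line search technique for Newton's method. SIAM J. Numer. Anal. **23**(4), 707–716 (1986)

[20] Grimmer, B.: Radial subgradient method. SIAM J. Optim. **28**(1), 459–469 (2018)

[21] Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)

[22] Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Natl. Bur. Stand. **49**(4), 263–265 (1952)
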